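# Compressed Cubes in the Worst Case: Tight Storage Bounds for PARACOMP

Claude

*Autonomous unpublished manuscript*

This article determines how much the PARACOMP architecture must store if one choice of compression matrices is to identify *every* tensor of rank at most $F$. For a fixed $n\times n\times n$ tensor with full-column-rank factors, storage of order $nF$ is known to suffice. Suppose that $F\le n/16$ and that every face of every replica has at least $F$ entries, as is necessary for a replica to have rank $F$. We prove that the optimal storage for all tensors at once is $\Theta(nF^{3/2})$ when the replicas share one size, and $\Theta(nF^{4/3})$ when sizes may differ. The reason is that, in the worst case, a replica is worth only as much as one of its faces. For complex tensors, cubic replicas of side $3\le L\le n$, and $F\le n/10$, the least number of replicas is $4F(n-F)/L^2+O(n/L)$. The lower bounds hold for all compression matrices, and random matrices attain the upper bounds with probability one. The results concern noiseless identifiability and do not provide an efficient decoder.

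## I. Introduction

PARACOMP, due to Sidiropoulos, Papalexakis and Faloutsos [1], replaces a big tensor by many small *replicas*, each obtained by compressing every mode with a random matrix. The replicas are factored separately, and the factors are then merged. For an $n\times n\times n$ tensor of rank $F$ with full-column-rank factors, $O(nF)$ stored numbers suffice, which is the order of the number of unknowns.

That guarantee fixes the tensor first and draws the matrices afterwards. A *uniform* guarantee would cover all tensors of rank at most $F$ with the same matrices. This matters when the matrices are reused on data that may depend on them, particularly if the raw data are discarded after compression, as proposed in [1, Remark 2].

In related problems, uniformity costs only a constant factor. All complex $n\times n$ matrices of rank at most $F\le n/2$ are determined by $4F(n-F)$ generic linear measurements, and not by fewer [2], [3]. For tensors, $O(nF)$ unstructured measurements suffice for generic factors [4] and for well-conditioned factors [5]. The theorem of Gesmundo, Grosdos and Uschmajew [6] implies that $O(nF)$ generic rank-one measurements, which are replicas of side one, suffice uniformly.

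Larger replicas have been analyzed for sparse factors [7] and, under genericity assumptions, as block row Kronecker-structured systems [8]. The uniform modewise embeddings of [9] first merge several modes, so they do not produce replicas in the present sense. We know of no earlier matching bounds for uniform identifiability of low-rank CP models from replicas of growing size.

This article shows that the price of uniformity in PARACOMP is a power of $F$. It establishes:

1. the number of equal-size replicas needed, up to a factor depending only on the tensor order, for all sizes with $F$ at most the shortest mode length (Theorem 3);
2. the optimal storage orders $nF^{3/2}$ for equal sizes and $nF^{4/3}$ for mixed sizes, when $F\le n/16$ and all faces have at least $F$ entries (Theorem 4);
3. the exact leading term for complex cubes of side at least three, when $F$ is at most a tenth of the middle mode length (Theorem 5).

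The lower bounds come from a short construction. Most of the work lies in showing that no other tensor is harder to detect. For this we use three existing ideas: subspace designs [10], [11], the tensor product theorem of Faltings and Wüstholz [12], [13], and the tangent-space method of Cohen and Moshkovitz [14].

**Notation:** Tensors lie in $E_1\otimes\cdots\otimes E_d$, where $E_i=\mathbb C^{n_i}$, and $\circ$ is the outer product. Rank means CP rank. The $i$-th *mode rank* is the rank of the $i$-th unfolding. Columns of compression matrices act as linear forms, without conjugation, and $\perp$ denotes the annihilator. The *rank of $U$ on a subspace $A$* is $\dim U^TA$.

We view tensors as multilinear forms, so $G(v,w)=v^TGw$ for a matrix $G$. When an argument is a matrix or a subspace and another is a dot, we mean the span of the contractions. For example, $X(\cdot,V,W)$ is the span of the vectors $X(\cdot,v,w)$ over the columns $v$ of $V$ and $w$ of $W$. Throughout, $R:=2F$.

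## II. Tensor Preliminaries

**Slopes:** Equip a complex vector space $E$ with finitely many finite decreasing filtrations $E=\mathcal F_p^0\supseteq\mathcal F_p^1\supseteq\cdots$, each ending in zero. Define
$$\mu(E)=\max_{0\ne A\subseteq E}\frac{1}{\dim A}\sum_p\sum_{k\ge1}\dim(A\cap\mathcal F_p^k).$$
A tensor product of such spaces carries the filtrations $\mathcal F_p^k=\sum_{k_1+\cdots+k_d=k}\mathcal F_p^{k_1}\otimes\cdots\otimes\mathcal F_p^{k_d}$.

**Theorem 1** ([12]; see [13, Theorem 0.7]): For nonzero spaces, $\mu(E_1\otimes\cdots\otimes E_d)=\sum_i\mu(E_i)$.

Define the *density* of a finite family of subspaces $S^p\subseteq E$ as
$$\max_{0\ne A\subseteq E}\ \operatorname{avg}_p\frac{\dim(A\cap S^p)}{\dim A},$$
and as zero if $E=0$.

**Lemma 1:**

(a) Let the family $S_i^p\subseteq E_i$ have density $\delta_i$, and let $Z^p$ be the space of tensors vanishing on $(S_1^p)^\perp\times\cdots\times(S_d^p)^\perp$. Every space $T$ of tensors satisfies
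$$\operatorname{avg}_p\dim(T\cap Z^p)\le(\delta_1+\cdots+\delta_d)\dim T.$$
In particular, $\bigcap_pZ^p=0$ if $\sum_i\delta_i<1$.

(b) If $\dim S^p\le s$ for all $p$ and $\varepsilon>0$, there is a subspace $A$ with $\dim A\le s/\varepsilon$ such that the images of the $S^p$ in $E/A$ have density at most $\varepsilon$.

*Proof:* For (a), apply Theorem 1 to the filtrations $E_i\supseteq S_i^p\supseteq0$. On the product, $\mathcal F_p^1=Z^p$.

Part (b) is the usual Harder–Narasimhan argument. Choose $A$ to maximize $\operatorname{avg}_p\dim(A\cap S^p)-\varepsilon\dim A$. The maximum is nonnegative, so $\dim A\le s/\varepsilon$. For $A'\supseteq A$, the image of $S^p$ meets $A'/A$ in dimension $\dim(A'\cap S^p)-\dim(A\cap S^p)$. By maximality, this averages to at most $\varepsilon\dim(A'/A)$. ∎

**Slice rank and geometric rank:** For a three-way tensor, $\mathrm{SR}(X)$ is the least value of $\sum_i\dim A_i$ such that $X(A_1^\perp,A_2^\perp,A_3^\perp)=0$. The geometric rank $\mathrm{GR}(X)$ is the codimension of $\{(v,w):X(\cdot,v,w)=0\}$.

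**Theorem 2** ([15]; [14, proof of Theorem 3.1]): Over $\mathbb C$, $\mathrm{GR}(X)\le\mathrm{SR}(X)\le2\,\mathrm{GR}(X)$.

**Lemma 2:** Let $X'$ be the restriction of $X$ to general $\rho$-dimensional spaces of forms in modes 2 and 3. Then $\mathrm{GR}(X')\ge\min(\mathrm{GR}(X),\rho)$.

*Proof:* The group $\mathrm{GL}_{n_2}\times\mathrm{GL}_{n_3}$ is transitive on pairs of nonzero forms. By Kleiman's theorem on general translates [16], the solutions of $X'(\cdot,v,w)=0$ with $v,w\ne0$ have codimension at least $\mathrm{GR}(X)$. Those with $v=0$ or $w=0$ have codimension $\rho$. ∎

## III. Tensor Compression

A *design* for $I\times J\times K$ tensors is a list of $P$ triples $(U_p,V_p,W_p)$, of sizes $I\times L_p$, $J\times M_p$ and $K\times N_p$. The $p$-th replica is the $L_p\times M_p\times N_p$ array $X(U_p,V_p,W_p)$. The *storage* of the design is $\sum_pL_pM_pN_p$. As in [1], this counts only the replicas. The definitions extend to any order.

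A design is *$F$-uniform* if distinct tensors of rank at most $F$ never have the same replicas. Equivalently, no nonzero tensor of rank at most $R$ is *annihilated*, meaning that all its replicas are zero.

A design is *generic* if its entries are algebraically independent over $\mathbb Q$. Real or complex entries drawn from a joint density are generic with probability one. We prove upper bounds for complex tensors, so they also cover real ones.

We will twice use *specialization*. Consider a Zariski-closed condition on a design and a point of a projective variety, with everything defined over $\mathbb Q$. The designs for which some point meets the condition form a closed set defined over $\mathbb Q$. If one design avoids this set, then every generic design does.

> **Call-out #1: Why a cube is worth one face.** The replica of $a\circ G$, where $G$ is a matrix, is $(U^Ta)\circ(V^TGW)$. Its $LMN$ entries vanish as soon as $G$ satisfies $MN$ linear equations. They also vanish if $a$ satisfies $L$ equations. An adversary may choose between these options separately for each replica.

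Differences of the form $a\circ G$ arise even between perfectly conditioned models.

**Lemma 3:** Let $F\le\min(I,J,K)$. Suppose that a set $\mathcal T$ of replicas satisfies
$$\sum_{p\in\mathcal T}L_p<I,\qquad\sum_{p\notin\mathcal T}M_pN_p<FK.$$
Then two distinct rank-$F$ tensors, all of whose factor matrices have orthonormal columns, have the same replicas. They can be taken real if the design is real.

*Proof:* Choose a unit vector $a$ with $U_p^Ta=0$ for $p\in\mathcal T$. Choose a $J\times K$ matrix $G$ of unit Frobenius norm, supported on its first $F$ rows, with $V_p^TGW_p=0$ for $p\notin\mathcal T$. Write its singular value decomposition as $G=\sum_{f=1}^F\sigma_fb_f\circ c_f$.

Choose $\mathbf A$ with $F$ orthonormal columns and $\mathbf A\sigma=a$. Then $\mathbf A'=\mathbf A(\mathrm{Id}-2\sigma\sigma^T)$ also has orthonormal columns, and
$$\sum_fa_f\circ b_f\circ c_f-\sum_fa'_f\circ b_f\circ c_f=2\,a\circ G.$$
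This difference is nonzero and annihilated. ∎

## IV. Stepping-Stone Results

For tuples of complex numbers, let $h(x\mid y)$ be the transcendence degree of $\mathbb Q(x,y)$ over $\mathbb Q(y)$, and let $h(x)$ be that of $\mathbb Q(x)$ over $\mathbb Q$. If $X$ has rank at most $R$ and mode ranks $r_i$, then
$$h(X)\le\sum_i\min\{Rn_i,\ r_i(n_i+R)\}.\tag{1}$$
Indeed, the $i$-th factor matrix can be taken to be a product of an $n_i\times r_i$ and an $r_i\times R$ matrix. The bound $h(X)\le R\sum_in_i$ also holds on the Zariski closure, that is, for border rank at most $R$.

For a set $Z$ of entries of a generic design, define its *cost* given $y$ as
$$c(Z\mid y)=|Z|-h(Z\mid y)\ge0.$$
The following rules are standard properties of transcendence degree.

- If $Z$ lies on a variety of codimension $s$ defined over $\mathbb Q(y)$, it costs at least $s$.
- Enlarging $\mathbb Q(y)$ cannot lower the cost.
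- If columns are exposed one at a time, each given $y$ and its predecessors, their costs add up to the total.
- An invertible rational recombination of the columns of a matrix leaves its cost unchanged.

Moreover, for disjoint sets $Z_j$ with union $Z$, we have the *budget inequality*
$$\sum_jc(Z_j\mid y)\le c(Z\mid y)\le h(y).\tag{2}$$
The first step is subadditivity of $h$. The second follows from $|Z|=h(Z)\le h(y)+h(Z\mid y)$. Here $y$ may depend on the design in any way. The *cost of a replica* is the cost of its compression matrices given the tensor $X$ under discussion.

Our first estimate is a subspace-design bound of the type studied in [10], [11].

**Lemma 4:** Let $U_p$ be the $n\times L$ matrices in one mode of a generic design; here $L>n$ is allowed. Let $A$ be any subspace of dimension $t\ge1$, and let $r_p$ be the rank of $U_p$ on $A$.

(a) If $t\le L/2$, then $\sum_p\dim(A\cap U_p^\perp)\le2tn/L$.

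(b) At most $16n/L$ indices have $r_p\le\frac34\min(t,L)$.

*Proof:* Given a basis of $A$, the matrix $U_p$ lies on a determinantal variety of codimension $(t-r_p)(L-r_p)$. Hence (2) gives $\sum_p(t-r_p)(L-r_p)\le tn$. Both claims follow. ∎

The next lemma shows that a replica can vanish at low cost only if $X$ has a small slice decomposition inside the kernels of the compression matrices.

**Lemma 5:** Suppose that $X(U_1,\ldots,U_d)=0$ at cost $c$, where $U_i$ has $L_i$ columns. Define successively
$$S_i=X(S_1^\perp,\ldots,S_{i-1}^\perp,\ \cdot\ ,U_{i+1},\ldots,U_d),\qquad s_i=\dim S_i.$$
Then $S_i\subseteq U_i^\perp$, $X(S_1^\perp,\ldots,S_i^\perp,U_{i+1},\ldots,U_d)=0$, and
$$c\ge(L_i-s_1-\cdots-s_{i-1})\,s_i.\tag{3}$$

*Proof:* The vanishing statement holds by the definition of $S_i$. Applied to $i-1$, or using the hypothesis when $i=1$, it gives $S_i\subseteq U_i^\perp$.

Fix $i$. Each $S_j$ with $j<i$ has a basis of $s_j$ contractions of $X$, whose arguments are columns of the later matrices and reduced echelon basis vectors of the earlier spaces $S_k^\perp$. Mark the columns of $U_i$ that occur. There are at most $s_1+\cdots+s_{i-1}$ of them.

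By induction, $S_1,\ldots,S_i$ are defined over the field generated by $X$, the matrices $U_j$ with $j\ne i$, and the marked columns. Expose the unmarked columns last. Each annihilates $S_i$, so each costs at least $s_i$. ∎

The modes may be taken in any order. In particular, for three-way tensors,
$$\dim X(\cdot,V,W)\le c/L,\tag{4}$$
and likewise in the other modes.

The last lemma of this section is the tangent-space argument of [14], expressed in terms of cost.

**Lemma 6:** Let $u$ be a column of a generic design, and let $B$ and $C$ be the column and row spaces of $X(u,\cdot,\cdot)$. Then $\dim X(\cdot,B^\perp,C^\perp)\le c(u\mid X)$.

*Proof:* Take $v\in B^\perp$ and $w\in C^\perp$ from bases defined over $\mathbb Q(X,u)$. Let $\partial$ be a derivation of this field over $\mathbb Q(X)$. Since $X(u,v,\cdot)=0$ and $X(u,\cdot,w)=0$, differentiating $X(u,v,w)=0$ gives $X(\partial u,v,w)=0$. In characteristic zero, the vectors $\partial u$ span a space of dimension $h(u\mid X)$. This space annihilates $X(\cdot,B^\perp,C^\perp)$. ∎

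## V. Main Results

### A. Replicas of one size

Let all replicas have size $L_1\times\cdots\times L_d$, where $d\ge2$ and $L_i\le n_i$. Let $F\le\min_in_i$, and put
$$Q=\max_i\frac{n_i}{L_i}+F\max_{i\ne j}\frac{n_i}{L_iL_j}.\tag{5}$$
If $PL_i<n_i$, a rank-one tensor is annihilated. If $PL_iL_j<Fn_i$, a nonzero matrix in modes $i,j$, supported on $F$ indices of mode $j$, is annihilated. So is its outer product with any vectors in the other modes. Uniformity therefore requires $P\ge Q/2$.

For the converse, order the modes so that $L_1\le\cdots\le L_d$, and let $n=\max_in_i$. We first show that a generic design annihilates no $X\ne0$ of border rank at most $R$, provided that
$$P\ge64d^2\Big(\max_i\frac{n_i}{L_i}+\frac{Rn}{L_1L_2}\Big).\tag{6}$$

Suppose otherwise, and set $\varepsilon=1/(32d)$. Since $h(X)\le dRn$, inequality (2) shows that $q\ge P/2$ replicas cost at most $\varepsilon L_1L_2$ each. Apply Lemma 5 to them. We get $s_1\le\varepsilon L_2$. For $i\ge2$, induction shows that the bracket in (3) is at least $L_i/2$ and that $s_i\le2\varepsilon L_1$. Also $s_1\le R$, because the mode ranks are at most $R$. Put
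$$\sigma=\min(R,L_2),\qquad\gamma=\frac{L_1}{4(\sigma+L_1)}\ge\frac{L_1}{8L_2}.$$

Consider a $t$-dimensional subspace $A\subseteq E_1$. By Lemma 4(b), at least half of the $q$ replicas satisfy
$$\dim(A\cap S_1^p)\le\min\{\sigma,\ t-\tfrac12\min(t,L_1)\}\le(1-2\gamma)t.$$
The last step is immediate for $t\le L_1$. For $t>L_1$, it follows from
$$\min(\sigma,t-b)\le\frac{\sigma t}{\sigma+b}\qquad(\sigma,b>0).\tag{7}$$
Thus the family $S_1^p$ has density at most $1-\gamma$.

Now let $A\subseteq E_i$ with $i\ge2$. If $t>L_i/2$, then $\dim(A\cap S_i^p)/t\le4\varepsilon L_1/L_2\le\gamma/d$. If $t\le L_i/2$, Lemma 4(a) bounds the average of this ratio by $2n_i/(qL_i)$. This is also at most $\gamma/d$, because (6) gives $q\ge32d^2(n_i/L_i)(1+R/L_1)$.

The densities therefore sum to less than one. Lemma 1(a) gives $X=0$, a contradiction.

It remains to replace (6) by a multiple of $Q$. For $i\ge3$, put
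$$k_i=\lfloor L_i/L_2\rfloor,\qquad n_i'=\lceil n_i/k_i\rceil\le3n_iL_2/L_i.$$
If $P\ge384d^2Q$, then (6) holds for mode lengths $(n_1,n_2,n_3',\ldots,n_d')$ and sides $(L_1,L_2,\ldots,L_2)$. Take a generic design of that format. For $i\ge3$, replace each mode-$i$ matrix by a block-diagonal matrix with $k_i$ copies of it. Delete surplus rows and add zero columns to reach size $n_i\times L_i$.

The resulting design measures each zero-padded block of $X$ separately, and each block has border rank at most $R$. Hence it annihilates no nonzero $X$ of border rank at most $R$. Specialization transfers this property to generic designs, proving our first result.

**Theorem 3:** Let $d\ge2$, $L_i\le n_i$ and $F\le\min_in_i$, and define $Q$ by (5). Over $\mathbb R$ or $\mathbb C$, every $F$-uniform design with replicas of size $L_1\times\cdots\times L_d$ has $P\ge Q/2$. Every generic design with $P\ge384d^2Q$ such replicas is $F$-uniform.

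*Remark 1:* No product of three or more sides appears in (5). For fixed $d$, equal mode lengths $n$ and equal sides $L\le F$, the optimal storage is $\Theta(nFL^{d-2})$.

### B. Replicas of mixed sizes

Consider $n\times n\times n$ tensors with $F\le n/16$. PARACOMP factors each replica into $F$ terms, and an $L\times M\times N$ tensor has rank at most $\min(LM,LN,MN)$. We therefore call a design *admissible* if
$$\min(L_pM_p,\ L_pN_p,\ M_pN_p)\ge F\quad\text{for every }p.$$
The designs constructed below also meet the sufficient condition for unique factorization in [1, Theorem 6], namely
$$(L+1)(M+1)\ge16F\quad\text{for the two shortest sides }L,M.\tag{8}$$

**Equal sizes.** Take an admissible $F$-uniform design with replicas of one size. Permute the modes so that $L$ is the longest side; then $L\ge\sqrt F$. Lemma 3 with $\mathcal T=\emptyset$ gives $PMN\ge Fn$, so the storage is at least $nF^{3/2}$. By Theorem 3, $O(n)$ generic cubes of side $\lceil4\sqrt F\rceil$ attain this order.

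**Arbitrary sizes.** Suppose that an admissible design has storage below $nF^{4/3}$, and let $\mathcal T=\{p:L_p\le F^{1/3}\}$. For $p\in\mathcal T$, admissibility gives $M_pN_p\ge F^2/L_p^2\ge F^{4/3}$. Hence $\sum_{p\in\mathcal T}L_p<n$. The other replicas have $L_p>F^{1/3}$, so $\sum_{p\notin\mathcal T}M_pN_p<nF$. By Lemma 3, the design is not $F$-uniform.

**A matching design.** Let $\ell=\lceil3F^{1/3}\rceil$, so that $\ell^2\le n$ and $\ell^3\ge27F$. Use three generic families, each of $\lceil1600n/\ell\rceil$ replicas, with sizes
$$\ell\times\ell^2\times\ell^2,\qquad\ell^2\times\ell\times\ell^2,\qquad\ell^2\times\ell^2\times\ell.$$
Family $i$ is *thin* in mode $i$. Condition (8) holds, and the storage is $O(n\ell^4)=O(nF^{4/3})$.

Suppose that this design annihilates some $X\ne0$ of rank at most $R$. Let $r$ be the largest mode rank of $X$. By symmetry, assume that it occurs in mode 1. Set
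$$s=\frac{r}{100\ell}\le\frac{\ell^2}{100}.$$
Call a replica *cheap* if it costs at most $\ell r/200$. By (1), $h(X)\le6nr$. By (2), each family then contains at least $400n/\ell$ cheap replicas.

Apply Lemma 5 to a cheap replica, with its thin mode last. We obtain subspaces of dimension at most $s$ in the other two modes such that, in the three families respectively,
$$X(U,S_2^\perp,S_3^\perp)=0,\quad X(S_1^\perp,V,S_3^\perp)=0,\quad X(S_1^\perp,S_2^\perp,W)=0.\tag{9}$$

*Step 1: The slice rank of $X$ is at most $40s$.* Let $\rho=\lceil20s\rceil$. By Theorem 2, it suffices to prove $\mathrm{GR}(X)<\rho$. This is clear if $\rho>n$. Otherwise, let $X'$ be the $n\times\rho\times\rho$ restriction from Lemma 2.

The cheap replicas of family 1 supply at least $400n$ thin columns $u$. By (9), the column and row spaces of each $X'(u,\cdot,\cdot)$ have dimension at most $2s$. Lemma 1(b) gives a subspace of dimension at most $8s$ in each of modes 2 and 3, modulo which these two families have density at most $1/4$.

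Let $\bar X$ be the image of $X'$ in the quotient, and let $t$ be its mode-1 rank. Let $\bar B_u,\bar C_u$ be the images of the column and row spaces. Apply Lemma 1(a) to the $t$-dimensional span of the mode-1 slices of $\bar X$. It gives
$$\operatorname{avg}_u\dim\bar X(\cdot,\bar B_u^\perp,\bar C_u^\perp)\ge t/2.$$
The column and row spaces of $\bar X(u,\cdot,\cdot)$ lie in $\bar B_u$ and $\bar C_u$. By Lemma 6, the average of $c(u\mid\bar X)$ is therefore at least $t/2$. Now (1) and (2) yield
$$200nt\le h(\bar X)\le t(n+R)+2R\rho\le2nt+2n\rho.$$
Thus $t\le\rho/99$, and $\mathrm{GR}(X')\le\mathrm{SR}(X')\le16s+t<\rho$. Lemma 2 completes the step. Fix subspaces $A_i$ of dimension at most $40s$ with $X(A_1^\perp,A_2^\perp,A_3^\perp)=0$.

*Step 2: Families 2 and 3 constrain a large space of slices.* Select cheap replicas of family 2 one at a time, until their thin matrices are jointly injective on $A_2$. If the current joint kernel in $A_2$ has dimension $t\ge1$, Lemma 4(b) provides a replica that lowers it by more than $\frac34\min(t,\ell)$. Since $\dim A_2\le0.4\ell^2$, fewer than $\ell$ steps occur with $t\ge\ell$, and fewer than $\ell$ occur afterwards.

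Among the selected thin columns, choose $v_1,\ldots,v_\alpha$ restricting to a basis of the dual of $A_2$. In the same way, use at most $2\ell$ cheap replicas of family 3 to choose $w_1,\ldots,w_\beta$ for $A_3$.

Let $H$ be the annihilator of the sum of $A_1$ and the spaces $S_1$ of all selected replicas. Put $T=X(H,\cdot,\cdot)$. Then
$$\dim T\ge r-40s-4\ell s\ge56\ell s.\tag{10}$$
Every $G\in T$ satisfies $G(A_2^\perp,A_3^\perp)=0$.

Let $C_i$ be the sum of $A_3$ and the space $S_3$ of the replica that supplied $v_i$. Define $B_j\subseteq E_2$ similarly from $w_j$. These spaces have dimension at most $41s\le\ell^2/2$. By (9), every $G\in T$ satisfies
$$\begin{aligned}G(v,\cdot)&\in C_i&&\text{if }v-v_i\in A_2^\perp,\\ G(\cdot,w)&\in B_j&&\text{if }w-w_j\in A_3^\perp.\end{aligned}\tag{11}$$

*Step 3: One replica of family 1 gives a contradiction.* For a replica $(U,V,W)$ of family 1, define
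$$\Phi=\ell^2\dim(A_2\cap V^\perp)+\ell^2\dim(A_3\cap W^\perp)+\sum_i\dim(C_i\cap W^\perp)+\sum_j\dim(B_j\cap V^\perp).$$
By Lemma 4(a), each dimension here sums to at most $82sn/\ell^2$ over the family. The coefficients total $2\ell^2+\alpha+\beta\le3\ell^2$. Hence some cheap replica has $\Phi\le\ell s$. Fix it.

Extend $V$ to $V^+$ by adding $\dim(A_2\cap V^\perp)$ columns, so that $V^+$ is injective on $A_2$. Choose $v_i'\in\operatorname{span}V^+$ agreeing with $v_i$ on $A_2$. Define $W^+$ and $w_j'$ likewise. Impose the following linear conditions on $G\in T$, in order.

1. Require $G(V,W)=0$. By (4), this is at most $r/200=\ell s/2$ independent conditions.
2. Require $G(V^+,W)=0$ and $G(V,W^+)=0$. The first two terms of $\Phi$ bound the number of new conditions.
3. Require $G(v_i',\cdot)=0$ and $G(\cdot,w_j')=0$ for all $i,j$. By (11) and the preceding conditions, these vectors already lie in $C_i\cap W^\perp$ and $B_j\cap V^\perp$. The last two terms of $\Phi$ therefore bound the number of new conditions.

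There are at most $\frac32\ell s$ conditions in all, so (10) leaves a nonzero solution $G$. However, the $v_i'$ together with $A_2^\perp$ span all mode-2 forms, and the $w_j'$ together with $A_3^\perp$ span all mode-3 forms. Since $G(A_2^\perp,A_3^\perp)=0$, we get $G=0$. This contradiction proves the following theorem.

**Theorem 4:** Let $1\le F\le n/16$, and consider real or complex $n\times n\times n$ tensors. Every admissible $F$-uniform design has storage at least $nF^{4/3}$. If its replicas share one size, its storage is at least $nF^{3/2}$. Both bounds are attained, up to absolute constant factors, by generic designs satisfying (8).

*Remark 2:* The lower bounds persist if only tensors with orthonormal factors are to be distinguished. They also cover designs with the common anchor columns of [1]. Appending a fixed number of anchors to our designs preserves both uniformity and the order of the storage.

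### C. The exact leading term for cubes

Now take complex tensors with $I\le J\le K$, cubic replicas of side $3\le L\le I$, and $F\le J/10$. Write $n=K$, and let
$$D=R(J+K-R)$$
be the dimension of the cone of $J\times K$ matrices of rank at most $R$.

Any $\lceil I/L\rceil-1$ of the matrices $U_p$ annihilate a common nonzero vector $a$. Fewer than $D$ homogeneous linear equations have a nonzero solution $G$ on the cone. Considering $a\circ G$ shows that uniformity requires
$$P\ge D/L^2+\lceil I/L\rceil-1.$$
To match this bound, we need three more lemmas about generic cubic designs.

**Lemma 7:** Let $k\in\{1,2\}$. Suppose that every nontrivial combination of the matrices $G_1,\ldots,G_k$ has rank at least $4L$, and that $G_j(V,W)=0$ for all $j$. Then $c(V,W\mid G_1,\ldots,G_k)\ge kL^2$.

*Proof:* Expose the columns $w$ of $W$ in turn. Call $w$ *bad* if $G_1w,\ldots,G_kw$ are dependent modulo the span of the images of the earlier columns. That span has dimension at most $2L-2$, and the coefficients of a dependence range over $\mathbb P^{k-1}$. A bad column therefore costs at least $4L-(2L-2)-1\ge kL$.

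If $b$ columns are bad, the final span has dimension at least $k(L-b)$. Every column of $V$ annihilates it. The total cost is at least $bkL+Lk(L-b)=kL^2$. ∎

In this subsection, a replica is *cheap* if it annihilates $X$ at cost less than $2L^2-L$.

**Lemma 8:** For a cheap replica $(U,V,W)$, there are subspaces $S_i$ of dimension at most $38L$ such that $X(S_1^\perp,S_2^\perp,S_3^\perp)=0$, and such that the ranks of $U$ on $S_1$, $V$ on $S_2$ and $W$ on $S_3$ sum to at most one.

*Proof:* Call a form in the span of $U$, $V$ or $W$ *high* if its contraction with $X$ has matrix rank at least $12L$.

We first show that at most one mode has high forms. Suppose that $u$ and $v$ are high. Being high is an open condition, so after rational recombination we may take them to be the first columns of $U$ and $V$. Expose $u$, then $v$, then the columns of $W$, and then the rest.

Call a column $w$ bad if $X(u,\cdot,w)$ or $X(\cdot,v,w)$ lies in the span of the corresponding vectors for earlier columns. A bad column costs at least $12L-L\ge2L$. If $b$ columns are bad, each of the last $2L-2$ exposed columns costs at least $L-b$. Furthermore, either $X(u,v,\cdot)=0$, in which case $v$ costs at least $12L$, or every column of $W$ costs at least one. The total is at least
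$$2Lb+(2L-2)(L-b)+(L-b)\ge2L^2-L,$$
contrary to cheapness. We may thus assume that the spans of $V$ and $W$ have no high forms.

Next we find $U'\subseteq\operatorname{span}U$ of codimension at most one with no high forms. If $\operatorname{span}U$ has none, take the whole span. Otherwise let $u_0$ be high, and put
$$U'=\{u\in\operatorname{span}U:\operatorname{rank}X(u,\cdot,\cdot)<4L\}.$$
The planes in $\operatorname{span}U$ that meet this closed cone only at zero form an open set. If it were nonempty, it would contain a plane with rational coefficients, and Lemma 7 would give cost at least $2L^2$. Hence every $x\in\operatorname{span}U$ satisfies $x+tu_0\in U'$ for some $t$.

Apply this to $x=x_1+x_2$ with $x_1,x_2\in U'$. If $t\ne0$, the contraction of $u_0$ is a sum of three matrices of rank below $4L$, which is impossible. So $U'$ is closed under addition and is a hyperplane.

Now collect the following subspaces.

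- By (2), some column $w$ of $W$ has $c(w\mid X)<2L$. Lemma 6 gives one subspace in each mode, of dimension below $12L$, such that $X$ vanishes on the product of their annihilators.
- Choose $u\in U'$ whose contraction has maximal rank, and take the column and row spaces $B,C$ of that contraction. Then $X(U',B^\perp,C^\perp)=0$, since otherwise a perturbation of $u$ would increase the rank [17]. Do the same for $V$ and $W$. These spaces have dimension below $12L$.
- Take $X(\cdot,V,W)$, $X(U,\cdot,W)$ and $X(U,V,\cdot)$. By (4), they have dimension below $2L$.

Let $H_i$ be the annihilator of the four subspaces collected in mode $i$. Its codimension is at most $38L$. All eight terms in the expansion of
$$X(U'+H_1,\ \operatorname{span}V+H_2,\ \operatorname{span}W+H_3)$$
vanish by construction. Take the $S_i$ to be the annihilators of these three arguments. ∎

**Lemma 9:** Let $k\ge1$ be an integer. Let $T\ne0$ be a space of tensors on two or three of the modes, contained in a product of subspaces of dimension at most $kL$. Then fewer than $56k^3n/L$ replicas compress $T$ to dimension below $\dim T/(16k^3)$.

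*Proof:* Take $q=\lceil6n/(kL)\rceil$ generic replicas of side $2kL$. By Lemma 4(a), their kernels within each of the given subspaces have density at most $1/6$. By Lemma 1(a), one of these replicas preserves at least half the dimension of $T$.

Cut each replica into $8k^3$ cubes of side $L$. One cube preserves dimension at least $\dim T/(16k^3)$. We have thus built a design of $8k^3q\le56k^3n/L$ cubes that contains such a cube for every $T$.

The spaces $T$ of each fixed dimension form a projective variety, and failure of all the cubes is a closed condition. By specialization, any $8k^3q$ replicas of a generic design have the same property. ∎

Suppose now that a generic design with $P\ge D/L^2+C_0n/L$ annihilates some $X\ne0$ of rank at most $R$. Here $C_0$ is a sufficiently large absolute constant, and no implied constant below depends on it. Since $R\le(J+K)/10$ and $L\ge3$,
$$h(X)\le\tfrac32R(J+K)\le\tfrac53D,\qquad2L^2-L\ge\tfrac53L^2.$$
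By (2), at least $C_0n/L$ replicas are cheap.

*Step 1: Remove one exceptional vector.* Apply Lemma 8 to the cheap replicas. After keeping at least a third of them and renaming the modes, we may assume that $S_2^p\subseteq V_p^\perp$ and $S_3^p\subseteq W_p^\perp$. If a nonzero vector $a$ lies in at least half of the remaining $S_1^p$, keep only those replicas. Otherwise set $a=0$. At least $C_0n/(6L)$ replicas remain.

We claim that the three families $S_1^p/\langle a\rangle$, $S_2^p$ and $S_3^p$ each have density at most $1-\gamma$, where $\gamma=1/306$.

Let $A$ be a $t$-dimensional subspace of $E_1/\langle a\rangle$, $E_2$ or $E_3$. Let $\tilde A$ be its preimage in $E_i$, and let $r_p$ be the rank of the compression matrix on $\tilde A$. If $\dim\tilde A=1$, then $A$ lies in at most half the members of the family. This follows from the choice of $a$ in mode 1, and from Lemma 4(b) in the other modes.

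Suppose that $\dim\tilde A\ge2$. The compression matrix has rank at most one on $S_i^p$, so $A$ meets the $p$-th member in dimension at most $t-r_p+1$. By Lemma 4(b), at least half the replicas have $r_p-1\ge\frac14\min(t,L)$. For these, (7) bounds the intersection by
$$\min\{38L,\ t-\tfrac14\min(t,L)\}\le\tfrac{152}{153}t.$$
This proves the claim.

*Step 2: What remains has small mode ranks.* Lemma 1(b) gives subspaces $A_i\subseteq E_i$ of dimension $O(L)$, with $a\in A_1$, modulo which the families have density at most $\gamma/3$. Since $1-\gamma+2\gamma/3<1$, Lemma 1(a) shows that $X$ vanishes modulo $\langle a\rangle$ and any two of the $A_i$.

Choose a form $u_*$ with $u_*^Ta=1$, or set $u_*=0$ if $a=0$. Write
$$X=a\circ G+Y,\qquad G=X(u_*,\cdot,\cdot).$$
Both $G$ and $Y$ have rank at most $R$, because $Y$ is obtained by applying $\mathrm{Id}-au_*^T$ in mode 1. Moreover, $Y$ vanishes modulo any two of the $A_i$. Hence
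$$T_1:=Y(A_1^\perp,\cdot,\cdot)\subseteq A_2\otimes A_3,$$
and similarly for the corresponding spaces $T_2,T_3$.

By (4), a cheap replica compresses each $T_i$ to dimension below $3L$: the tensor $X$ contributes less than $2L$, and $a\circ G$ contributes at most $L$. Lemma 9 now forces $\dim T_i=O(L)$. The mode ranks of $Y$ are therefore at most $\dim A_i+\dim T_i\le k_0L$, for an absolute integer $k_0$.

*Step 3: Count again.* If $\operatorname{rank}G<(k_0+4)L$, then all mode ranks of $X$ are $O(L)$. This contradicts Lemma 9 applied to $T=\langle X\rangle$.

Otherwise $a\ne0$. By Lemma 4(b), all but $16n/L$ replicas of the whole design have a column $u$ with $u^Ta\ne0$. For such a column,
$$X(u,\cdot,\cdot)=(u^Ta)G+Y(u,\cdot,\cdot)$$
has rank at least $4L$. By Lemma 7, each of these replicas costs at least $L^2$.

Whichever two modes carry $G$, we have $h(G)\le D$. Thus (1) and (2) give
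$$(P-16n/L)L^2\le h(X)\le n+D+3k_0L(n+R)=D+O(Ln).$$
This is impossible for large $C_0$. We have reached the sharp form of the statement that a cube is worth one face.

**Theorem 5:** There is an absolute constant $C_0$ with the following property. Let $3\le L\le I\le J\le K$ and $1\le F\le J/10$, and consider complex $I\times J\times K$ tensors with replicas of size $L\times L\times L$. Every $F$-uniform design satisfies
$$P\ge\frac{2F(J+K-2F)}{L^2}+\Big\lceil\frac IL\Big\rceil-1.$$
Every generic design with
$$P\ge\frac{2F(J+K-2F)}{L^2}+C_0\frac KL$$
is $F$-uniform.

*Remark 3:* For $I=J=K=n$, the numerator is $4F(n-F)$, exactly the number of scalar measurements needed for complex *matrices* [2], [3]. We do not claim that this leading constant is optimal for real tensors.

## VI. An Illustrative Example

Take $n=10^5$, $F=2500$ and $L=200$, so that (8) holds. For a fixed tensor, the count in [1, Theorem 7] is 506 replicas.

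By Lemma 3, every real design with fewer than 6,749 replicas confuses two rank-$F$ tensors with orthonormal factors. By Theorem 5, identifying all complex tensors of rank at most $F$ requires at least 24,874 replicas, about 49 times the fixed-tensor count.

The constants in our upper bounds are large and have not been optimized. Those bounds establish the correct asymptotics and should not be used as practical parameter choices.

## VII. Summary and Take-Home Points

**Summary:** We have proved matching bounds for identifying all low-rank tensors from one set of compressed replicas. The hardest differences to detect are outer products of a vector and a low-rank matrix. Efficient and noise-stable decoding at these thresholds remains open, as does the exact leading term for orders above three.

**Take-home points:**

1. For admissible designs with $F\le n/16$, the storage gain $n^2/F$ of PARACOMP cannot be made uniform. With replicas of one size, the best uniform gain is of order $n^2/F^{3/2}$.
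2. Mixing three orientations of thin replicas raises that gain to order $n^2/F^{4/3}$. No admissible choice of sizes or matrices gives a better order.
3. For complex cubes in the range of Theorem 5, and apart from $O(K/L)$ replicas, each replica is worth exactly $L^2$ measurements in the worst case, although it stores $L^3$.

## References

[1] N. D. Sidiropoulos, E. E. Papalexakis, and C. Faloutsos, "Parallel randomly compressed cubes: A scalable distributed architecture for big tensor decomposition," *IEEE Signal Processing Magazine*, vol. 31, no. 5, pp. 57–70, 2014.

[2] Y. C. Eldar, D. Needell, and Y. Plan, "Unicity conditions for low-rank matrix recovery," arXiv:1103.5479, 2011.

[3] Z. Xu, "The minimal measurement number for low-rank matrices recovery," arXiv:1505.07204, 2015.

[4] M. Boussé, N. Vervliet, I. Domanov, O. Debals, and L. De Lathauwer, "Linear systems with a canonical polyadic decomposition constrained solution: Algorithms and applications," *Numerical Linear Algebra with Applications*, vol. 25, 2018.

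[5] S. Ibrahim, X. Fu, and X. Li, "On recoverability of randomly compressed tensors with low CP rank," arXiv:2001.02370, 2020.

[6] F. Gesmundo, A. Grosdos, and A. Uschmajew, "Identifiability through special linear measurements," arXiv:2505.24328, 2025.

[7] N. D. Sidiropoulos and A. Kyrillidis, "Multi-way compressed sensing for sparse low-rank tensors," *IEEE Signal Processing Letters*, vol. 19, no. 11, pp. 757–760, 2012.

[8] S. Hendrikx and L. De Lathauwer, "Block row Kronecker-structured linear systems with a low-rank tensor solution," *Frontiers in Applied Mathematics and Statistics*, vol. 8, 2022.

[9] M. A. Iwen, D. Needell, M. Perlmutter, and E. Rebrova, "Modewise operators, the tensor restricted isometry property, and low-rank tensor recovery," arXiv:2109.10454, 2021.

[10] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, pp. 161–185, 2016.

[11] M. A. Forbes and V. Guruswami, "Dimension expanders via rank condensers," arXiv:1411.7455, 2014.

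[12] G. Faltings and G. Wüstholz, "Diophantine approximations on projective spaces," *Inventiones Mathematicae*, vol. 116, pp. 109–138, 1994.

[13] Y. André, "On nef and semistable hermitian lattices, and their behaviour under tensor product," arXiv:1008.1553, 2010.

[14] A. Cohen and G. Moshkovitz, "Structure vs. randomness for bilinear maps," *Discrete Analysis*, 2022; arXiv:2102.04657.

[15] S. Kopparty, G. Moshkovitz, and J. Zuiddam, "Geometric rank of tensors and subrank of matrix multiplication," in *Proc. Computational Complexity Conference*, 2020.

[16] S. L. Kleiman, "The transversality of a general translate," *Compositio Mathematica*, vol. 28, pp. 287–297, 1974.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society*, vol. 37, pp. 10–16, 1962.
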